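# On the Cost of One Direction of Negative Curvature in Large-Scale Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Limited memory trust-region methods model the Hessian by a positive multiple of the identity plus a low-rank term, which carries all the negative curvature. We ask whether stationary points are easier to find when the true Hessian has such a spectrum. We consider $C^2$ functions on $R^n$ whose Hessian eigenvalues lie everywhere in $[-L,L]$ and, except for the smallest one, in $[L/\kappa,L]$. The exceptional eigenvector may vary from point to point. Let $\Gamma$ bound the initial optimality gap. We show that there are two regimes, delimited by absolute constants $1<\kappa_0<\kappa_1$. For $\kappa\le\kappa_0$, a deterministic method that is given $L$ and $\Gamma$ and stores a fixed number of vectors finds an $\epsilon$-stationary point in $O(\log^3(2+L\Gamma/\epsilon^2))$ function and gradient evaluations. For $\kappa\ge\kappa_1$ and sufficiently large $n$, every method needs $\Omega(L\Gamma/\epsilon^2)$ evaluations in the worst case, even if it is randomized and receives all derivatives. Thus one negative eigenvalue, with the rest of the spectrum of bounded condition number, already produces the full complexity of smooth nonconvex optimization. The same holds for the known lower bounds under Lipschitz derivatives of higher order, with $L$ then depending on $\epsilon$. The constants are far from practical, and the range between $\kappa_0$ and $\kappa_1$ is left open.

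**Keywords:** Nonconvex Optimization; Limited Memory Methods; Negative Curvature; Evaluation Complexity; Lower Bounds.

**Mathematics Subject Classification:** 90C06, 90C26, 90C60.

## 1 Introduction

This paper concerns the unconstrained problem

$$\min_{x\in R^n} f(x),\tag{1}$$

where $f$ is twice continuously differentiable and $n$ is large. Given $x_0$ with $f(x_0)-\inf f\le\Gamma$, one looks for an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. Unmarked norms are Euclidean or induced by the Euclidean norm.

Limited memory quasi-Newton methods replace the Hessian by a matrix

$$B=\delta I+VWV^T,\tag{2}$$

where $\delta>0$ and $V$ has few columns [6]. Its spectrum consists of $\delta$ and a few exceptional eigenvalues. Burdakov et al. [5] showed how to compute this spectrum cheaply. They used it to solve trust-region subproblems, also in norms that follow the changing eigenvectors, and named the use of negative curvature as the next goal. Solvers for indefinite $B$ are given in [2, 3]. In all these models, nonconvexity is confined to a small subspace that moves with the iterate.

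The convergence theory in [5, 10] relies on bounds for $\|B\|$. Such an analysis gives the same order $\epsilon^{-2}$ as for steepest descent. It does not tell whether anything can be gained when the Hessian really has the spectrum that (2) presumes.

We study the first nonconvex case of this question. Let $\lambda_1(x)\le\dots\le\lambda_n(x)$ be the eigenvalues of $\nabla^2f(x)$. For $L>0$ and $\kappa\ge1$, we write $f\in\mathcal F(L,\kappa)$ if

$$-L\le\lambda_1(x),\qquad L/\kappa\le\lambda_2(x)\le\dots\le\lambda_n(x)\le L\qquad\text{for all }x\in R^n.\tag{3}$$

At each point, a matrix (2) with a single column can then reproduce the lowest eigenpair exactly and all other eigenvalues within the factor $\kappa$.

Some earlier results suggest that this class is easy. Univariate problems need only logarithmically many function and gradient evaluations [9]. If the lowest eigenvector is known and constant, $f$ splits into a univariate function and a strongly convex one, so the dependence on $\epsilon$ is logarithmic for every $\kappa$. Further improvements over steepest descent in low dimension appear in [4, 15, 21]. The low-dimensional slow examples of [8] concern particular methods only.

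For general nonconvex functions, Carmon, Duchi, Hinder and Sidford [7] proved that every method needs $\Omega(\epsilon^{-(p+1)/p})$ evaluations in high dimension when the $p$-th derivative is Lipschitz. Their hard function is a sum of many local nonconvex terms, and the number of negative eigenvalues is not restricted. Quadratic programming with one negative eigenvalue is NP-hard [19], but that result concerns global minimization under constraints.

Spectral assumptions have also been studied directly. Doikov, Stich and Jaggi [11] grade nonconvex functions by the number of eigenvalues that are everywhere nonnegative. The class (3) has grade at least $n-1$, one step below convexity. The nonconvex bounds of [11, 18] exploit the spectrum under a Lipschitz Hessian assumption and are polynomial in $1/\epsilon$. Su, Zhang and Zhao [20] allow rotating eigenspaces but keep all eigenvalues away from zero, whereas $\lambda_1(x)$ in (3) may vanish and change sign.

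The aim of this paper is to show that both extremes occur within (3). There are absolute constants $1<\kappa_0<\kappa_1$ with the following properties.

- If $\kappa\le\kappa_0$ and $L,\Gamma$ are known, then $O(\log^3(2+L\Gamma/\epsilon^2))$ evaluations of $f$ and $\nabla f$ suffice, in every dimension and with $O(n)$ storage (Corollary 7).
- If $\kappa\ge\kappa_1$ and $n$ is large, then $\Omega(L\Gamma/\epsilon^2)$ evaluations are necessary for every method, which matches steepest descent. For each $p\ge1$, the lower bound of [7] holds for functions in $\mathcal F(L,\kappa_1)$, where $L$ depends on $\epsilon$ if $p\ge2$ (Theorem 11).

For strongly convex functions, a constant change of the condition number changes the cost by a constant factor. Here it changes the cost from polylogarithmic to quadratic in $1/\epsilon$.

Section 2 describes the geometry of gradient steps for $\kappa$ close to one. The algorithm is presented in Section 3 and analyzed in Section 4. In Section 5 we construct the hard function, and in Section 6 we derive the lower bound. Section 7 discusses limitations and open questions.

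## 2 Geometry of gradient steps for a clustered spectrum

In the lemmas of Sections 2–4 and in the algorithm we take $L=1$, which amounts to dividing $f$ and $\epsilon$ by $L$. Let $\mathcal B(x,r)$ denote a closed ball, and put

$$g=\nabla f,\qquad G(x)=x-g(x),\qquad \phi(x)=\tfrac12\|x\|^2-f(x),\qquad \eta=1-1/\kappa .$$

By (3), $0\preceq\nabla^2\phi\preceq2I$, and at most one eigenvalue of $\nabla^2\phi$ exceeds $\eta$. The map $G=\nabla\phi$ is monotone and 2-Lipschitz. Since $g$ is 1-Lipschitz,

$$f(G(x))\le f(x),\qquad \|g(G(x))\|\le2\|g(x)\|.\tag{4}$$

### 2.1 The image of a ball

The following lemma is a quantitative relative of the cylinder theorem of Hartman and Nirenberg [14]. Its proof uses the comparison with paraboloids that is standard for the Monge–Ampère equation [13].

**Lemma 1** *For every $x$ and $r>0$, the set $G(\mathcal B(x,r))$ lies within distance $5\sqrt\eta\,r$ of a line.*

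*Proof.* Let $y\in\mathcal B(x,r)$ and $p=G(y)$. The bounds on $\nabla^2\phi$ give $\phi(x+z)\ge\phi(y)+p^T(x+z-y)$ and $\phi(x)\le\phi(y)+p^T(x-y)+r^2$. Hence

$$\phi(x+z)-\phi(x)\ge p^Tz-r^2\qquad\text{for all }z.\tag{5}$$

This inequality extends to all $p$ in the convex hull of $G(\mathcal B(x,r))$.

Suppose that the hull contains a disc with center $p_0$ and radius $\rho>\sqrt{2\eta}\,r$, parallel to a two-dimensional subspace $E$. Choose $\eta'>\eta$ with $\rho^2>2\eta'r^2$, and consider

$$\phi(x+z)-\phi(x)-p_0^Tz-\tfrac{\eta'}2\|z\|^2,\qquad z\in E,\quad\|z\|\le\rho/\eta'.$$

This function vanishes at $z=0$. By (5), it is at least $\rho^2/(2\eta')-r^2>0$ on the boundary circle. It therefore has an interior minimizer, where $\nabla^2\phi\succeq\eta'I$ on $E$. This gives two eigenvalues above $\eta$, a contradiction.

Now take a line through two points of $G(\mathcal B(x,r))$ at maximal distance $b$. A third point at distance $h>0$ from this line forms with them a triangle of area $bh/2$ and perimeter at most $3b$. Its inradius is at least $h/3$, so $h\le3\sqrt{2\eta}\,r$. $\square$

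The line may turn from one scale to the next. For example, let $e(\cdot)$ be a curve on the unit sphere with bounded first and second derivatives, and let $v(x)=e(\tau\log(1+\|x\|^2))$ with small $\tau$. The Hessian of $\frac12\|x\|^2-\frac12(v(x)^Tx)^2$ is $I-vv^T+O(\tau)$, although $v$ may visit every direction.

### 2.2 Anchored points

We need points that stay close to the line of Lemma 1 at every scale above the size of their gradient. Put $\gamma(x)=\max(\|g(x)\|,\epsilon)$ and $K=1400$. A point $a$ is called *anchored* if, for some $\alpha$, $y$ and $y'$,

$$a=\alpha G(y)+(1-\alpha)G(y'),\qquad|\alpha|\le K,\qquad y,y'\in\mathcal B(a,K\gamma(a)).\tag{6}$$

**Lemma 2** *Let $\nu=10^{-6}$. There is an absolute constant $\kappa_0>1$ such that the following holds for $\kappa\le\kappa_0$. Suppose that $a$ and $c$ are anchored and $\Delta=\|c-a\|\ge\gamma(c)/8$. Then all anchored points of $\mathcal B(c,4\Delta)$, and all points of $G(\mathcal B(c,4\Delta))$, lie within $\nu\Delta$ of the line through $a$ and $c$.*

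*Proof.* On $\mathcal B(c,4\Delta)$ we have $\gamma\le12\Delta$. For anchored points of this ball, the points $y,y'$ in (6) therefore belong to $\mathcal B(c,13K\Delta)$. Apply Lemma 1 to the latter ball. Since $|\alpha|+|1-\alpha|\le3K$, each point $p$ named in the statement is within $\nu_0\Delta$ of the resulting line, where $\nu_0=195K^2\sqrt\eta$. Also $\|p-c\|\le16\Delta$.

Let bars denote projections onto that line. If $\nu_0\le1/4$, then $\|\bar a-\bar c\|\ge\Delta/2$, and so $\bar p=\bar c+\tau(\bar a-\bar c)$ with $|\tau|\le32$. It follows that $\|p-c-\tau(a-c)\|\le66\nu_0\Delta$. It remains to choose $\kappa_0$ so that $66\nu_0\le\nu$. $\square$

Anchored points are produced by the following procedure, denoted by Descend$(z)$. Set $z_0=z$ and $z_{i+1}=G(z_i)$. Find the first even $j$ for which

$$\|g(z_j)\|\le\epsilon\qquad\text{or}\qquad\|g(z_{j+2})\|>\tfrac12\|g(z_j)\|,$$

and return the pair $(z_{j+1},z_{j+2})$.

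**Lemma 3** *Descend$(z)$ uses $O(\log(2+\|g(z)\|/\epsilon))$ evaluations. The returned points $a$ and $c=G(a)$ are anchored, belong to $\mathcal B(z,6\|g(z)\|)$, and satisfy $f(c)\le f(a)\le f(z)$.*

*Proof.* Up to index $j$, every two steps at least halve the gradient norm. By (4), the two steps from $z_i$ have total length at most $3\|g(z_i)\|$. This gives the bounds on cost and distance, and (4) gives the function values. Either stopping condition implies, by (4), that $\|g(z_j)\|\le4\gamma(z_{j+1})$ and $\|g(z_{j+1})\|\le4\gamma(z_{j+2})$. Hence (6) holds for both points with $\alpha=1$. $\square$

## 3 Algorithm

Algorithm 1 performs a univariate bracketing search, in the spirit of [17], along a valley that may be curved at all scales. As in the ravine method [12], long steps are corrected by gradient steps.

The current iterate is $c$, and $a,b$ are its neighbors along the valley. The length $\Delta$ plays the role of a trust-region radius. The vector $p^+-p^-$ below equals $s-y$ for the secant pair $(s,y)$ of the points $c\pm4\Delta v$. It is thus the column $V$ in (2) for the symmetric rank-one update of the identity.

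**Algorithm 1** Limited Memory Valley Search

```
Require: x0, ε > 0
z = x0
repeat                                          (one pass is a cycle)
    (a, c) = Descend(z);  b is undefined
    loop                                        (one pass is an iteration)
        if ‖g(c)‖ ≤ ε then return c
        if b is defined and ‖b − c‖ > ‖a − c‖ then swap a and b
        Δ = ‖c − a‖;  v = (c − a)/Δ
        p⁺ = G(c + 4Δv);  p⁻ = G(c − 4Δv)
        if ‖p⁺ − p⁻‖ ≤ Δ/40 then set z = G(c) and leave the loop   (restart)
        if b is undefined then x = c + 2Δv else x = c − Δv/2
        x′ = the point on the line through p⁻ and p⁺ with vᵀ(x′ − x) = 0
        if ‖g(x′)‖ ≥ Δ/200 then u = x′ else u = second point of Descend(x′)
        if b is undefined then
            if f(u) < f(c) then (a, c) = (c, u) else b = u
        else
            if f(u) < f(c) then (b, c) = (c, u) else a = u
    end loop
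end repeat
```

The algorithm stores a fixed number of vectors and performs $O(n)$ operations per evaluation. The value $f(c)$ never increases.

## 4 Convergence Analysis

Throughout this section $\kappa\le\kappa_0$.

**Lemma 4** *Whenever $\Delta$ is computed in Algorithm 1, the following hold.*

(i) *The points $a$, $c$ and, if defined, $b$ are anchored, and $f(c)$ is the least of their values.*

(ii) *$\epsilon<\|g(c)\|\le3\Delta$.*

(iii) *If $b$ is defined, then $\Delta/3\le\|b-c\|\le\Delta$ and $(a-c)^T(b-c)<0$.*

*If there is no restart, then $u$ is well defined and anchored, and $\|u-x\|\le\Delta/20$.*

*Proof.* At the first iteration of a cycle, (i) and (ii) follow from Lemma 3 and (4). Assume that (i)–(iii) hold and that there is no restart. Let $\mathcal L$ be the line through $a$ and $c$.

We first consider $u$. By Lemma 2, the points $p^\pm$ are within $\nu\Delta$ of $\mathcal L$, so $|v^T(p^+-p^-)|\ge\Delta/80$. Moreover,

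$$\|x-p^-\|\le\|x-c\|+\|g(c)\|+\|G(c)-p^-\|\le13\Delta .$$

Thus $x'=\alpha p^++(1-\alpha)p^-$ with $|\alpha|\le1040$, and

$$\|x'-x\|=\operatorname{dist}(x',\mathcal L)\le2081\nu\Delta\le\Delta/50.$$

The points $c\pm4\Delta v$ are within $7\Delta$ of $x'$. Hence $x'$ is anchored if $\|g(x')\|\ge\Delta/200$. Otherwise Lemma 3 gives an anchored $u$ with $\|u-x'\|\le0.03\Delta$. This proves the last assertion, and (i) for the next iteration.

If the algorithm does not stop at the next iteration, let $c^+$ and $\Delta^+$ be the new iterate and radius. We verify (ii) and (iii) in two cases.

*Case I: $b$ is undefined.* Here $\Delta^+=\|u-c\|\in[1.95\Delta,2.05\Delta]$. Therefore $\|g(c^+)\|\le3\Delta+\Delta^+\le3\Delta^+$. If $u$ is rejected, then $(a-c)^T(u-c)<0$ and $\Delta\ge\Delta^+/3$, which gives (iii).

*Case II: $b$ is defined.* Lemma 2 and (iii) imply

$$v^T(b-c)\ge\Delta/4.\tag{7}$$

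Write $u=c-\Delta v/2+e$, where $\|e\|\le\Delta/20$. Both $\|u-a\|$ and $\|u-c\|$ lie in $[0.45\Delta,0.55\Delta]$. Hence the two sides of the new triple differ by a factor of at most three. Further,

$$(a-u)^T(c-u)=\|e\|^2-\Delta^2/4<0,\qquad(u-c)^T(b-c)\le-\Delta^2/8+\Delta^2/20<0.$$

So (iii) is preserved whether or not $u$ is accepted.

We also have $\|g(c^+)\|\le3.55\Delta\le8\Delta^+$. Consequently Lemma 2 and (7) apply to the new triple, for which we now drop the superscripts. Since $G(c)$ is close to its line, $g(c)=\tau v+e'$ with $e'\perp v$ and $\|e'\|\le\nu\Delta$. The inequalities $f(a),f(b)\ge f(c)$ and $\nabla^2f\preceq I$ give

$$0\le-\tau\Delta+\Delta^2/2,\qquad0\le\tau v^T(b-c)+\nu\Delta^2+\Delta^2/2.$$

By (7), $|\tau|\le(2+4\nu)\Delta$, and (ii) follows. $\square$

The proof also describes the radii within a cycle. While $b$ is undefined, each iteration multiplies $\Delta$ by a factor in $[1.95,2.05]$. Afterwards the longer side is always split. Then $\Delta$ does not increase, and every two iterations multiply it by at most $0.55$.

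**Lemma 5** *If a restart occurs at radius $\Delta$, then all radii of the next cycle are at most $\Delta/2$.*

*Proof.* Let $c$ and $v$ have their values at the restart, and let $z=G(c)$. Let $Z$ be the convex set of points within $\nu\Delta$ of the segment $\{c+tv:|t|\le4\Delta\}$. Since $\|z-c\|\le3\Delta$, Lemma 2 shows that $Z$ contains $z$ and all anchored points of $\mathcal B(z,\Delta)$.

The function $t\mapsto v^TG(c+tv)$ is monotone, so it varies by at most $\Delta/40$ on the segment. By Lemma 2, the component of $G$ orthogonal to $v$ varies there by at most $2\nu\Delta$. As $G$ is 2-Lipschitz,

$$\|g(y)-(y-z)\|=\|G(y)-z\|\le\Delta/40+4\nu\Delta\le\Delta/20,\qquad y\in Z.$$

In particular, $\|g(z)\|\le\Delta/20$. Integration from $z$ gives $f(y)-f(z)\ge\frac12\|y-z\|^2-\frac{\Delta}{20}\|y-z\|$ on $Z$. Therefore, for anchored $y$,

$$\|y-z\|\le\Delta\ \text{ and }\ f(y)\le f(z)\quad\Longrightarrow\quad\|y-z\|\le\Delta/10.\tag{8}$$

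By Lemma 3 and (8), the next cycle starts with a pair in $\mathcal B(z,\Delta/10)$. While $b$ is undefined and the pair is in this ball, the radius is at most $\Delta/5$. The trial point is then within $0.51\Delta$ of $z$, and if it is accepted, (8) places it in the same ball. The first radius with $b$ defined is thus at most $0.41\Delta$, and later ones are no larger. $\square$

**Theorem 6** *Let $f\in\mathcal F(L,\kappa)$ with $\kappa\le\kappa_0$. Suppose that the level set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$. Then Algorithm 1, applied to $f/L$ with tolerance $\epsilon/L$, returns an $\epsilon$-stationary point of this level set after*

$$O\big(\log^3(2+LD/\epsilon)\big)$$

*evaluations of $f$ and $\nabla f$. The implied constant is absolute.*

*Proof.* Let $L=1$ and $\Lambda=\log(2+D/\epsilon)$. While $b$ is undefined, $a$ and $c$ belong to the level set. Together with Lemma 4(ii), this shows that all radii lie in $[\epsilon/3,\,2.05D]$. Hence each cycle has $O(\Lambda)$ iterations, and by Lemma 5 there are $O(\Lambda)$ cycles.

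Every call of Descend starts with gradient norm at most $D$. For $x'$ this follows from $\|g(x')\|<\Delta/200$. For $z$ it holds because $z$ and $G(z)$ are in the level set. By Lemma 3, each call costs $O(\Lambda)$ evaluations. $\square$

**Corollary 7** *Let $f\in\mathcal F(L,\kappa)$ with $\kappa\le\kappa_0$ and $f(x_0)-\inf f\le\Gamma$, where $L$ and $\Gamma>0$ are known. Then an $\epsilon$-stationary point can be found deterministically with $O(\log^3(2+L\Gamma/\epsilon^2))$ evaluations and $O(n)$ storage.*

*Proof.* Put $\tau=\epsilon^2/(8\Gamma)$ and $\tilde f=f+\frac\tau2\|\cdot-x_0\|^2$. Then $\tilde f\in\mathcal F(L+\tau,\kappa)$. Its initial level set lies in $\mathcal B(x_0,4\Gamma/\epsilon)$, where $\|\nabla\tilde f-\nabla f\|\le\epsilon/2$. Apply Theorem 6 to $\tilde f$ with tolerance $\epsilon/2$. $\square$

## 5 Construction of a hard function

As in [7], the coordinates of the hard function must be discovered successively, so that a front between large and zero coordinates advances slowly. We drive all coordinates by one scalar, the location of this front. Minimizing over one scalar creates at most one negative eigenvalue.

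For a widely spread front, that eigenvalue would be unbounded. We therefore smooth over a width that grows with the spread. The growth is slow enough that no second negative eigenvalue appears and no distant coordinate is disclosed.

The construction takes place in $R^d$, $d\ge2$, and has two small parameters $\theta$ and $\sigma$. The letter $C$ denotes absolute constants. Constants $C_k$ may depend on $k$, $\theta$ and $\sigma$, but not on $d$.

### 5.1 Location and width of a front

Let

$$\mathcal Q=\{q\in R^d:1\ge q_1\ge\dots\ge q_d\ge0\}.$$

Put $q_0=1$, $q_{d+1}=0$ and $p_j=q_j-q_{j+1}$. For $q\in\mathcal Q$, the numbers $p_0,\dots,p_d$ form a probability distribution, and $q_i$ is the mass of $\{j\ge i\}$.

Fix a $C^\infty$ function $\chi:R\to[0,1]$ that equals one on $[1/4,3/4]$ and vanishes outside $[1/8,7/8]$. For $0<\theta\le1/4$, define

$$w(q)=\frac1\theta+\theta\sum_{i=1}^d\chi(q_i)^2,\qquad\Theta(q,t,w)=\sum_{j=0}^dp_j\sqrt{(j-t)^2+w^2},$$

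$$S(q)=\min_t\Theta(q,t,w(q)).$$

The minimizer $t=t(q)$ is a smoothed median, of the kind used in robust estimation [16]. With $s_j=(j-t)/w$ and $\psi(s)=s/\sqrt{1+s^2}$, it is determined by

$$\sum_{j=0}^dp_j\psi(s_j)=0.\tag{9}$$

The function $\psi$ is odd, increasing and 1-Lipschitz, with $|\psi|<1$ and $\psi(1)=1/\sqrt2$. In particular, (9) gives $t\in[0,d]$.

**Lemma 8** *The function $S$ extends to a $C^\infty$ function on a neighborhood of $\mathcal Q$. At every $q\in\mathcal Q$:*

(a) *$|\partial_iS-\psi(s_i)|\le C\theta$ for all $i$;*

(b) *$\nabla^2S$ has at most one eigenvalue below $-C\sqrt\theta$;*

(c) *$\|D^kS\|\le C_k$ for all $k\ge2$.*

*Proof.* We have $\Theta_{tt}=w^{-1}\sum_jp_j(1+s_j^2)^{-3/2}>0$, so smoothness follows from the implicit function theorem. We need three estimates.

First, let $a$ and $b$ count the coordinates with $q_i>3/4$ and $q_i\ge1/4$, respectively. Then $b-a\le w/\theta$. Each of the sets $\{j\ge a\}$ and $\{j\le b\}$ has mass above $3/4$. Hence (9) forces $s_a\le1$ and $s_b\ge-1$. The indices $a\le j\le b$ therefore satisfy $|s_j|\le1+1/\theta$, and they have mass at least $1/2$. This gives

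$$\Theta_{tt}\ge\theta^3/(Cw).\tag{10}$$

Second, derivatives of order $l\ge1$ of $\sqrt{y^2+w^2}$ are $O((y^2+w^2)^{(1-l)/2})$. The function $\Theta$ is affine in $q$, with

$$\frac{\partial\Theta}{\partial q_i}=\int_{i-1}^i\psi\Big(\frac{y-t}w\Big)dy.\tag{11}$$

Let $\partial^l$ be any partial derivative of order $l\ge1$ in $(t,w)$. Applying the Cauchy–Schwarz inequality on each interval in (11), and using $\int_R(y^2+w^2)^{-l}dy=O(w^{1-2l})$, we obtain

$$|\partial^l\Theta|=O(w^{1-l}),\qquad\|\partial^l\nabla_q\Theta\|=O(w^{1/2-l}).\tag{12}$$

The implied constants depend only on $l$.

Third, let primes denote derivatives with respect to $q$ along a unit vector $u$. By the definition of $w$,

$$|w'|\le C\theta\Big(\sum_i\chi(q_i)^2\Big)^{1/2}\le C\sqrt{\theta w},\qquad|w''|\le C\theta,\qquad|w^{(k)}|\le C_k\quad(k\ge2).\tag{13}$$

Since $\Theta_t=0$, we have $\partial_iS=\partial\Theta/\partial q_i+\Theta_w\partial_iw$. Here $|\Theta_w|\le1$ and $|\partial_iw|\le C\theta$. Then (11) and $1/w\le\theta$ give (a).

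For $u\perp\nabla t(q)$ we have $t'=0$, and hence

$$S''=2w'\,u^T\nabla_q\Theta_w+\Theta_{ww}(w')^2+\Theta_ww''.$$

By (12) and (13), $|S''|\le C\sqrt\theta$ for these $u$. They span a subspace of codimension at most one, which proves (b).

For (c), we show by induction that $|t^{(k)}|\le C_k\sqrt w$ for $k\ge1$. Differentiate the identity $\Theta_t=0$ a total of $k$ times. Apart from $\Theta_{tt}t^{(k)}$, each term is a product of $l$ derivatives of $w$ or lower-order derivatives of $t$ with one of

$$\partial^{l+1}\Theta\quad(l\ge1),\qquad u^T\partial^{l+1}\nabla_q\Theta\quad(l\ge0).$$

By (12), (13) and the induction hypothesis, each such term is at most $C_kw^{-1/2}$ in absolute value. Then (10) completes the induction.

For $k\ge2$, the derivative $S^{(k)}$ contains the term $\Theta_tt^{(k)}=0$ and the bounded term $\Theta_ww^{(k)}$. Every other term is a product of $l$ derivatives of $t$ or $w$ with $\partial^l\Theta$, $l\ge2$, or with $u^T\partial^l\nabla_q\Theta$, $l\ge1$. By (12), all these terms are bounded. Polarization gives (c). $\square$

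### 5.2 A smoothed projection

Let $\Pi_{\mathcal Q}$ be the Euclidean projection onto $\mathcal Q$, and put $\zeta=\sigma\theta$. Let $\xi$ have independent coordinates with density $h^2$, where $h$ is a real $C^\infty$ function supported in $[0,\zeta]$. Define

$$\Pi(y)=\mathbb E\,\Pi_{\mathcal Q}(y-\xi).$$

**Lemma 9** *The map $\Pi:R^d\to\mathcal Q$ is $C^\infty$ and has the following properties.*

(a) *Its Jacobian is symmetric, $0\preceq D\Pi\preceq I$, and $\|D^k\Pi\|\le C_k$ for $k\ge1$.*

(b) *If $\alpha\ge0$ and $y_i\le\alpha$ for all $i>k$, then $\Pi(y)_i\le\alpha$ for all $i>k$.*

(c) *If $z_1\ge\dots\ge z_d$, then $|\Pi(y)_i-\min(1,\max(0,z_i))|\le\|y-z\|_\infty+\zeta$ for all $i$.*

*Proof.* The map $\Pi_{\mathcal Q}$ is the 1-Lipschitz gradient of a convex function, and averaging preserves this property.

For the higher derivatives, let $H(\xi)=\prod_ih(\xi_i)$ and $\|u\|=1$. Then

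$$\|\partial_u^kD\Pi\|\le\|\partial_u^k(H^2)\|_{L^1}\le\sum_{j=0}^k\binom kj\|\partial_u^jH\|_{L^2}\|\partial_u^{k-j}H\|_{L^2}.$$

By Plancherel's identity, $\|\partial_u^jH\|_{L^2}^2=\mathbb E(u^TX)^{2j}$, where the $X_i$ are independent with density $|\hat h|^2$. This density is even and has all moments. Expanding the power leaves only even powers of the $u_i$, so the expectation is at most $(2j)!\,\mathbb EX_1^{2j}$. This proves (a).

Under the assumption of (b), replace $q_i$ by $\min(q_i,\alpha)$ for $i>k$. This keeps a point $q$ in $\mathcal Q$ and does not increase its distance from $y-\xi$. Uniqueness of the projection gives (b).

For (c), let $q=\Pi_{\mathcal Q}(y)$, $\bar q=\Pi_{\mathcal Q}(\bar y)$, $e=\|y-\bar y\|_\infty$ and $r=(q-\bar q-e\mathbf 1)_+$. Both $q-r$ and $\bar q+r$ belong to $\mathcal Q$. Adding the corresponding optimality inequalities gives

$$\|r\|^2\le(q-\bar q-y+\bar y)^Tr\le0.$$

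By symmetry, $\Pi_{\mathcal Q}$ is nonexpansive in the $l_\infty$ norm. For nonincreasing $z$, the projection of $z$ onto $[0,1]^d$ lies in $\mathcal Q$ and thus equals $\Pi_{\mathcal Q}(z)$. Since $\|\xi\|_\infty\le\zeta$, (c) follows. $\square$

### 5.3 A chain with one exceptional eigenvalue

Put $\mu=1/50$ and

$$E(q)=S(q)+\frac\mu2\|q\|^2-2\mu\sum_{i=1}^dq_i.$$

By Lemma 8, we can fix $\theta\le\mu/8$, independently of $d$, so that on $\mathcal Q$ the matrix $\nabla^2E$ has at most one eigenvalue below $\mu/2$, and

$$|\partial_iE(q)-\psi(s_i)-\mu q_i+2\mu|\le\mu/4-2\theta.\tag{14}$$

We then fix $\sigma\in(0,1/100]$, again independently of $d$, so that $\sigma\|\nabla^2E\|\le1/2$ on $\mathcal Q$.

For $x\in R^d$, let $q(x)$ be the solution of

$$q=\Pi\big(x-\sigma\nabla E(q)\big).\tag{15}$$

It exists and is unique, because the right-hand side is a contraction of $\mathcal Q$. Finally, for integers $k\ge0$, put

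$$\ell=\lceil4/\theta\rceil,\qquad\beta=\frac{\sigma\mu}{2+\sigma\mu},\qquad\Omega_k=\{x\in R^d:x_i<\zeta\text{ for all }i>k\}.$$

**Lemma 10** *There is a $C^\infty$ function $\varphi:R^d\to R$ with $\varphi(0)=0$ and $\nabla\varphi(x)=q(x)$. It has the following properties.*

(a) *Everywhere, $0\preceq\nabla^2\varphi\preceq2I$, at most one eigenvalue of $\nabla^2\varphi$ exceeds $1-\beta$, and $\|D^k\varphi\|\le C_k$ for $k\ge2$.*

(b) *If $k+\ell<d$ and $x\in\Omega_k$, then $q_i(x)=0$ for all $i>k+\ell$.*

(c) *If $k+\ell<d$ and $x\in\Omega_k$, then $\|x-q(x)\|>\zeta$.*

*Proof.* Write $q=q(x)$, $y=x-\sigma\nabla E(q)$, $A=D\Pi(y)$ and $M=\nabla^2E(q)$. Since $\|(I+\sigma AM)^{-1}\|\le2$, the implicit function theorem shows that $q(\cdot)$ is smooth, with

$$Dq=(I+\sigma AM)^{-1}A.$$

For invertible $A$, this equals $(A^{-1}+\sigma M)^{-1}$. Hence $Dq$ is symmetric and

$$0\preceq Dq\preceq(I+\sigma M)^{-1}.$$

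By continuity in $A$, the same holds for singular $A$. Thus $q(\cdot)$ is a gradient, and the eigenvalue bounds in (a) follow from those for $M$.

Differentiating (15) $k$ times expresses $(I+\sigma AM)D^kq$ through lower derivatives of $q$, derivatives of $\Pi$, and derivatives of $E$ of order at least two. Lemmas 8(c) and 9(a) then give the remaining bounds in (a) by induction.

We turn to (b). By (14), for $i>k$,

$$y_i\le\sigma\big(3\mu-\psi(s_i)\big)\le2\sigma.\tag{16}$$

Lemma 9(b) gives $q_{k+1}\le2\sigma$. It suffices to prove that $\psi(s_i)\ge3\mu$ for $i>k+\ell$. Indeed, (16) then gives $y_i\le0$ for these $i$, and Lemma 9(b) applies with $\alpha=0$.

*Case I: $w\le2/\theta$.* The set $\{j\le k\}$ has mass at least $1-2\sigma$, so (9) forces $s_k\ge-1$. For $i>k+\ell$ we get $s_i\ge-1+\ell/w\ge1$, and hence $\psi(s_i)\ge3\mu$.

*Case II: $w>2/\theta$.* Let $a\le k$ count the coordinates with $q_i>7/8$. Only indices $a<i\le k$ contribute to the sum in $w(q)$. Therefore $\theta(k-a)\ge w-1/\theta>w/2$, which gives $s_k-s_a>2$. Suppose that $\psi(s_k)<3\mu$. Then $s_k<1$ and $s_a<-1$. Since $\{j\le a\}$ has mass at least $1/8$,

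$$\sum_jp_j\psi(s_j)\le-\frac1{8\sqrt2}+3\mu+2\sigma<0.$$

This contradicts (9). So $\psi(s_i)\ge\psi(s_k)\ge3\mu$ for $i\ge k$, and (b) is proved.

For (c), suppose that $\|x-q\|\le\zeta$. The sequence

$$z_i=(1-\sigma\mu)q_i+\sigma\big(2\mu-\psi(s_i)\big)$$

is nonincreasing. By (14) and Lemma 9(c),

$$q_i\ge\min(1,z_i)-\sigma\mu/4,\qquad i=1,\dots,d.\tag{17}$$

Let $m$ be the largest index in $\{0,\dots,d\}$ with $\psi(s_m)\le\mu/2$. It exists because $s_0\le0$. If $m\ge1$, then $z_m\ge q_m+\sigma\mu/2$, and (17) implies $q_m\ge1-\sigma\mu/4$. This also holds for $m=0$.

By (b), $q_d=0$, so $m<d$. The maximality of $m$ gives $\psi(s_m)>\mu/2-1/w\ge\mu/4$. Hence

$$\sum_jp_j\psi(s_j)\ge\Big(1-\frac{\sigma\mu}4\Big)\frac\mu4-\frac{\sigma\mu}4>0,$$

which again contradicts (9). $\square$

## 6 Lower complexity bound

A method chooses points $x_1,x_2,\dots$ and receives at each of them the value and all derivatives of $f$. Each point is a measurable function of the earlier answers and a random seed. The output counts as one of these points. There is no restriction on memory or arithmetic. We take $x_0=0$.

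The passage from Lemma 10 to arbitrary methods uses the random rotation and radial cutoff of [7, 22]. We have to check that they preserve (3).

**Theorem 11** *There are absolute constants $\kappa_1$ and $C$, and for each integer $p\ge1$ a constant $c_p>0$, with the following property. Let $L_p,\Gamma,\epsilon>0$ and suppose that*

$$N=\big\lfloor c_p\,\Gamma L_p^{1/p}\epsilon^{-(p+1)/p}\big\rfloor\ge1,\qquad n\ge CN^4.$$

*Then for every method there is a $C^\infty$ function $f:R^n\to R$ such that:*

(i) *$f(0)-\inf f\le\Gamma$ and $\|D^{p+1}f\|\le L_p$ everywhere;*

(ii) *$f\in\mathcal F(L,\kappa_1)$, where $L=L_1$ for $p=1$, and in general $L$ equals $L_p^{1/p}\epsilon^{1-1/p}$ times a constant depending only on $p$;*

(iii) *with probability at least $1/2$, $\|\nabla f(x_j)\|>\epsilon$ for all $j=1,\dots,N$.*

*Proof.* Put $d=N\ell+1$ and $\rho=\rho_0d$, where $\rho_0$ is a sufficiently large absolute constant. Let

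$$\pi(x)=\frac{x}{\sqrt{1+\|x\|^2/\rho^2}}.$$

Then $\|\pi(x)\|\le\min(\|x\|,\rho)$, $\|D\pi\|\le1$ and $\|D^k\pi\|\le C_k\rho^{1-k}$, independently of $n$. For $U\in R^{n\times d}$ with orthonormal columns $u_i$, define

$$f_U(x)=\tfrac12\|x\|^2-\varphi\big(U^T\pi(x)\big).$$

Since $\|\nabla\varphi\|\le\sqrt d$, we have $f_U(0)-\inf f_U\le d/2$.

Consider first the spectrum. With $J=U^TD\pi(x)$,

$$\nabla^2f_U=I-J^T(\nabla^2\varphi)J+Y,\qquad\|Y\|\le C\sqrt d/\rho\le\beta/2.$$

As $\|J\|\le1$, the eigenvalue bounds of Lemma 10(a) also hold for $J^T(\nabla^2\varphi)J$. Hence $f_U\in\mathcal F(2,\kappa_1)$ with $\kappa_1=4/\beta$. By the chain rule, $\|D^{p+1}f_U\|\le M_p$, where $M_1=2$ and $M_p$ depends only on $p$.

Next, we claim that

$$U^T\pi(x)\in\Omega_k,\quad k+\ell<d\qquad\Longrightarrow\qquad\|\nabla f_U(x)\|>\zeta/2.\tag{18}$$

Let $q=q(U^T\pi(x))$, so that $\nabla f_U(x)=x-J^Tq$. If $\|x\|>2\sqrt d$, the norm of this vector exceeds one. Otherwise it differs from $\pi(x)-Uq$ by at most

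$$\|x-\pi(x)\|+\sqrt d\,\|D\pi(x)-I\|\le10d^{3/2}/\rho^2\le\zeta/2.$$

By Lemma 10(c), $\|\pi(x)-Uq\|\ge\|U^T\pi(x)-q\|>\zeta$. This proves (18).

Now draw $U$ uniformly at random. Let $P_k$ set all coordinates after the $k$-th to zero. Consider an auxiliary run of the method in which the $j$-th point is answered using

$$f_j(x)=\tfrac12\|x\|^2-\varphi\big(P_{j\ell}U^T\pi(x)\big).$$

In this run, $x_j$ depends only on the seed and the first $(j-1)\ell$ columns of $U$. Given these, each later column $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-d$. Thus $\mathbb E(u_i^T\pi(x_j))^2\le\rho^2/(n-d)$. By Chebyshev's inequality and a union bound, the event

$$U^T\pi(x_j)\in\Omega_{(j-1)\ell},\qquad j=1,\dots,N,$$

has probability at least $1-Nd\rho^2/(\zeta^2(n-d))$. This is at least $1/2$ when $n\ge CN^4$.

On this event, Lemma 10(b) shows that $f_j=f_U$ near $x_j$ for every $j\le N$. The auxiliary run therefore coincides with the true run on $f_U$. By (18), all its first $N$ gradients have norm above $\zeta/2$. By averaging, some fixed $U$ has this property with probability at least $1/2$ over the seed.

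It remains to rescale. Put

$$\lambda=\Big(\frac{2M_p\epsilon}{\zeta L_p}\Big)^{1/p},\qquad\alpha=\frac{2\lambda\epsilon}\zeta,\qquad f(x)=\alpha f_U(x/\lambda),$$

where $U$ is chosen for the correspondingly rescaled method. Then (iii) holds, $\|D^{p+1}f\|\le L_p$, and (ii) holds with $L=2\alpha/\lambda^2$. Finally, $f(0)-\inf f\le\alpha d/2\le\alpha N\ell$, which is at most $\Gamma$ for a suitable $c_p$. $\square$

Steepest descent with step $1/L$ needs at most $1+2L\Gamma/\epsilon^2$ gradients. By Theorem 11 with $p=1$, it is therefore optimal up to a constant factor on $\mathcal F(L,\kappa)$ for $\kappa\ge\kappa_1$ and large $n$. For $p\ge2$, the order $\epsilon^{-(p+1)/p}$ is attained by the regularization methods of [1].

## 7 Conclusions

When the positive part of the spectrum is tightly clustered around a known value, one moving direction of negative curvature costs only polylogarithmically many evaluations, and a few stored vectors suffice. When the cluster is wider by a large constant factor, the same single direction makes the problem as hard, in high dimension, as general smooth nonconvex optimization. In that regime no update formula, memory size or trust-region norm improves the worst-case order of steepest descent, and neither does the exact Hessian. The lower bound extends at once to the larger classes in which several eigenvalues may be exceptional.

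The results are qualitative. Our proof gives only $\kappa_0=1+10^{-33}$, and $\kappa_1$ is very large. Algorithm 1 has not been tested numerically, and Theorem 6 makes no claim about the L-BFGS algorithms of [5].

We do not know whether the complexity changes at a single value of $\kappa$ or passes through intermediate powers of $1/\epsilon$. It also remains to determine the complexity for a tight cluster with two or more exceptional eigenvalues.
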